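\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\Rot}{Rot}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Randomness and Optimality Deficiencies\\ with Linear Space Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic theorem of algorithmic statistics says that a model $A$ of a string can be replaced by a model from the same family whose optimality deficiency is at most the randomness deficiency of $A$, up to a logarithmic term. Milovanov proved a partial analogue for space-bounded complexity. He conjectured the full analogue for families whose sets have indices of polynomial length and a polynomial-space membership test.

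We prove this conjecture in a stronger form. For strings of length $n$ and space bound $m$, the error is $O(\log n)$, whatever $m$ is. The space used is $O(m+n+\ell)$, where $\ell$ bounds the index length and the space of the membership test. The result extends to families of any cardinality whose members can be recognized in bounded space. There the bounds also depend on the space-bounded complexity of $A$. The main tool is an expander-based decomposition of bipartite graphs that is computed in place.
\end{abstract}

\section{Introduction}
We first recall the two deficiencies and what is known about them, and then state the results. Strings are binary, logarithms have base $2$, and $\C$ denotes Kolmogorov complexity. The data string is called $x$, and its length is $n\ge2$.

\subsection{Algorithmic Statistics}
A \emph{model} of $x$ is a finite set $A\ni x$. Its quality can be measured in two ways:
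\[
d(x\cnd A)=\log|A|-\C(x\cnd A),\qquad
\delta(x,A)=\C(A)+\log|A|-\C(x).
\]
The \emph{randomness deficiency} $d$ is small when $x$ looks like an ordinary element of $A$. The \emph{optimality deficiency} $\delta$ is small when little is lost by describing first $A$ and then the position of $x$ in $A$. Up to a logarithmic term $d\le\delta$, and for a fixed model the gap can be large. Vereshchagin and Vit\'anyi showed that the gap disappears if the model may be changed.

\begin{theorem}[\cite{vv04,vv10}]\label{vv}
Let $\cA$ be an enumerable family of sets, each consisting of strings of one length. If $x\in A\in\cA$, then some $B\in\cA$ contains $x$ and satisfies
$\delta(x,B)\le d(x\cnd A)+O(\log(n+\C(A)))$.
\end{theorem}

\subsection{Space-bounded Deficiencies}
We use the definitions of Milovanov~\cite{mil}. Fix a universal machine that simulates any other machine with an additive constant loss in program length and a constant factor loss in space. A program \emph{distinguishes} a set $A$ if it outputs $1$ on the elements of $A$ and $0$ on all other strings. Let $\CD^m(A)$ be the least length of such a program working in space $m$, or $\infty$ if there is none. Put $\CD^m(x)=\CD^m(\{x\})$. In $\CD^m(x\cnd A)$ the program has $A$ as an oracle, and in $\CD^m(A\cnd x)$ it is given $x$. The deficiencies become
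\[
d^s(x\cnd A)=\log|A|-\CD^s(x\cnd A),\quad
\delta^{s,m}(x,A)=\CD^s(A)+\log|A|-\CD^m(x).
\]
The inequality $d\le\delta$ carries over to this setting, with a polynomial increase in space \cite[Theorem~4(a)]{mil}. Our subject is the converse.

\subsection{Restricted Families of Models}
Each set in a family $\cA$ will consist of strings of one length, and $\cA_n$ denotes the subfamily for length $n$. The family is \emph{acceptable}~\cite{mil} if, for some polynomial $\ell$,
\begin{itemize}
\item the sets of $\cA_n$ have indices of at most $\ell(n)$ bits;
\item given $n$, an index and a string, one can decide in space $\ell(n)$ whether the string is in the set with this index (the answer is negative for unused indices).
\end{itemize}
The main theorem of \cite{mil} is the following.

\begin{theorem}[{\cite[Theorem 4(b)]{mil}}]\label{old}
Let $\cA$ be acceptable. For all $x\in A\in\cA_n$ and all $m$ there is $B\in\cA_n$ with $x\in B$, $\log|B|\le\log|A|+1$ and
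\[
\CD^s(B)\le\CD^m(A)-\CD^s(A\cnd x)+O(\log(n+m)),\qquad s=\poly(m+n).
\]
\end{theorem}

Without resource bounds, this inequality and symmetry of information give Theorem~\ref{vv}. With space bounds, the bounds in the two statements do not match. The analogue of Theorem~\ref{vv} was therefore left as the open question of \cite{mil}.

\begin{hypothesis}[\cite{mil}]\label{hyp}
Let $\cA$ be acceptable. For all $x\in A\in\cA_n$ and all $m$ there is a model $B\in\cA$ of $x$ with
\[
\delta^{s,m}(x,B)\le d^s(x\cnd A)+O(\log(n+m)),\qquad s=\poly(m+n).
\]
\end{hypothesis}

We work with a wider class of families. Call $\cA$ \emph{recognizable in space} $\sigma$ if some machine, given $n$ and an oracle for a nonempty set $U\subseteq\{0,1\}^n$, decides in space $\sigma(n)$ whether $U\in\cA$. Acceptable families are recognizable in polynomial space. The family of all upward closed subsets of Boolean cubes is recognizable in linear space, but has too many members to be acceptable. Here is our main result.

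\begin{theorem}\label{main}
Let $\cA$ be recognizable in space $\sigma$. There is a constant $c$ with the following property. Let $x\in A\in\cA_n$, let $\CD^m(A)$ be finite, and put
\[
L=n+\CD^m(A),\qquad s=c\,(m+L+\sigma(n)).
\]
Then there is $B\in\cA_n$ such that $x\in B$, $\lceil\log|B|\rceil=\lceil\log|A|\rceil$, and

\medskip
\textup{(a)} $\CD^s(B)\le\CD^m(x)-\CD^s(x\cnd A)+c\log L$;

\medskip
\textup{(b)} $\CD^s(B)\le\CD^m(A)-\CD^s(A\cnd x)+c\log L$.
\end{theorem}

For acceptable families it takes the following form.

\begin{theorem}\label{acc}
Let $\cA$ be acceptable with polynomial $\ell$. There is a constant $c$ such that for all $x\in A\in\cA_n$ and all $m$, with $s=c\,(m+n+\ell(n))$, some $B\in\cA_n$ contains $x$ and satisfies $\log|B|\le\log|A|+1$ and
\begin{align*}
\delta^{s,m}(x,B)&\le d^s(x\cnd A)+c\log n,\\
\CD^s(B)&\le\CD^m(A)-\CD^s(A\cnd x)+c\log n.
\end{align*}
In particular, Hypothesis~\ref{hyp} is true.
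\end{theorem}

Thus one set $B$ satisfies both Hypothesis~\ref{hyp} and Theorem~\ref{old}. The error no longer contains $\log m$, so the statement stays meaningful for arbitrarily large $m$. When $\ell$ is linear, as for Hamming balls, the space is $O(m+n)$. The order of the error and the linear dependence of $s$ on $m$ cannot be improved (Remark~\ref{sharp}).

Theorem~\ref{old} is proved with the Nisan--Wigderson generator, following Musatov~\cite{mus}, and the seed alone takes superlinear space. We do not use this generator. The closest later work is by Bauwens, G\'acs, Romashchenko and Shen~\cite{bgrs}. They sharpen Longpr\'e's space-bounded symmetry of information~\cite{lon} to a linear additive overhead and an error independent of the space bound. They also transfer linear information inequalities to the space-bounded setting with polynomial overhead. Bauwens and Marchenko~\cite{bm} obtain linear overhead for additivity of online complexity. These results do not concern deficiencies, and we know of no earlier proof of Hypothesis~\ref{hyp}.

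\section{Proof of Theorem \ref{main}}

\subsection{Sketch of the proof}
Let $a$ be the complexity of $x$. Form a bipartite graph with the strings of complexity at most $a$ on the left and the models of the required size on the right. Join each string to the models that contain it.

Suppose that all left degrees are $2^\alpha$ and all right degrees are $2^\beta$. Then $\beta$ bits describe $x$ given $A$. There are at most about $2^{a+\alpha-\beta}$ models, and a fraction of about $2^{-\alpha}$ of them suffices to cover all the strings. So $x$ has a model of complexity about $a-\beta$, which is inequality (a).

A general graph has to be split into a few parts that are regular enough for this argument. Without space bounds, partitions of this kind are studied in~\cite{anstv}. One can pass repeatedly to subgraphs with smaller degrees or fewer edges until the parameters stop falling, much as in~\cite{bgrs}. Done directly, each round stores a vertex and a counter, and these costs add up. We arrange that a round which lowers the logarithmic parameters by $k$ stores only $O(k)$ bits. The total is then linear.

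\subsection{Main lemma}
\begin{lemma}[Main lemma]\label{reg}
There is a constant $c_0$ such that the following holds for all sufficiently large even $N$. Every bipartite graph $G\subseteq\{0,1\}^N\times\{0,1\}^N$ has subgraphs $G_t$, indexed by triples $t=(\alpha,\beta,\gamma)$ of nonnegative integers with sum at most $4N$, such that:
\begin{enumerate}
\item in $G_t$, left degrees are at most $2^\alpha$ and right degrees are at most $2^\beta$;
\item each edge $(y,q)$ of $G$ lies in some $G_t$ in which $y$ has at least $2^\alpha/N^{c_0}$ neighbours whose $G_t$-degree is at least $2^\beta/N^{c_0}$;
\item one algorithm with oracle $G$ decides in space $O(N)$, given $t,y,q$, whether $(y,q)\in G_t$.
\end{enumerate}
\end{lemma}

We also need a linear-space form of the principle that a string with many models has a simple one \cite{vv04,vv10,mil}. Its proof is in the Appendix.

\begin{lemma}\label{cover}
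Let $B_0,\dots,B_{T-1}\subseteq\{0,1\}^n$ be a list of sets, possibly with repetitions, and let $T\le2^M$ for an integer $M$. Suppose a program $p$, given $\nu<T$ and $y\in\{0,1\}^n$, decides in space $s_0$ whether $y\in B_\nu$. Nothing is assumed for $\nu\ge T$. If $x\in B_\nu$ for at least $2^k$ values of $\nu$, where $k$ is real, then for one of these values
\[
\CD^{O(s_0+n+M+|p|)}(B_\nu)\le M-k+O(|p|+\log(n+M)).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main} from Lemmas~\ref{reg} and~\ref{cover}]
Complexities do not increase with the space bound, so it suffices to prove the theorem with $m+O(n)$ in place of $m$. We may therefore assume that $a:=\CD^m(x)\le n+O(1)$. Put $i=\CD^m(A)$ and $j=\lceil\log|A|\rceil$. Choose an even $N=O(L)$ that is at least $n+i+a+3$ and large enough for Lemma~\ref{reg}. Put $s_0=m+N+\sigma(n)$.

All programs constructed below contain $n,i,j,a,N$, which takes $O(\log N)$ bits. They work in space $O(s_0)$, and they reject strings whose length is not $n$. We write $s$ for a sufficiently large constant multiple of $s_0$.

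Say that a program $q$ \emph{defines} $U_q\subseteq\{0,1\}^n$ in space $\mu$ if on each $n$-bit input it halts within space $\mu$ and outputs the corresponding value of the indicator of $U_q$. Let
\begin{itemize}
\item $X_\mu$ be the set of $y\in\{0,1\}^n$ such that some program of length at most $a$ defines $\{y\}$ in space $\mu$;
\item $Y_\mu$ be the set of programs $q$ of length at most $i$ that define in space $\mu$ a nonempty set $U_q\in\cA_n$ with $\lceil\log|U_q|\rceil=j$;
\item $G^\mu=\{(y,q)\in X_\mu\times Y_\mu: y\in U_q\}$.
\end{itemize}
These sets grow with $\mu$, and always $|X_\mu|<2^{a+1}$ and $|Y_\mu|<2^{i+1}$. They are decidable in space $O(\mu+N+\sigma(n))$ by exhaustive search, with a step counter to detect loops.

Order the programs of $\bigcup_\mu Y_\mu$ by the first $\mu$ at which they appear, and then lexicographically. Let $q^*$ be the first one with $U_{q^*}=A$. Then $(x,q^*)\in G^m$. Without knowing $m$, we can run through this order up to $q^*$ in space $O(s_0)$. In particular, $q^*$ can be found in this space from the oracle $A$.

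We find one set for (a) and one for (b). Both have the form $U_q$ with $q\in Y_m$ and contain $x$. The one with the smaller value of $\CD^s$ then satisfies both inequalities.

\medskip\noindent\emph{Inequality \textup{(b)}.}
List the sets $U_q$ for $q$ up to and including $q^*$, and let $Q$ be the number of entries that contain $x$. From $x$ and $Q$ we can find $q^*$, so $\CD^s(A\cnd x)\le\log Q+O(\log N)$. Lemma~\ref{cover} with $M=i+1$ gives an entry $B\ni x$ with $\CD^s(B)\le i-\log Q+O(\log N)$. Adding the two bounds gives (b).

\medskip\noindent\emph{Inequality \textup{(a)} for $m\le2^{3N}$.}
Let $\mu$ be a power of two with $m\le\mu\le2m$. It is specified by $O(\log N)$ bits. Encode the vertices of $G^\mu$ by $N$-bit strings and apply Lemma~\ref{reg}. Let $t=(\alpha,\beta,\gamma)$ be the triple given by property~2 for the edge $(x,q^*)$. We can describe $x$ by its number among the neighbours of $q^*$ in $G_t$, so
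\begin{equation}\label{e1}
\CD^s(x\cnd A)\le\beta+O(\log N).
\end{equation}
The graph $G_t$ has at most $2^{a+1+\alpha}$ edges. Hence at most $N^{c_0}2^{a+1+\alpha-\beta}$ right vertices $q$ have degree at least $2^\beta/N^{c_0}$. List their sets $U_q$ in the lexicographic order of $q$. A program of length $O(\log N)$ computes this list in space $O(s_0)$, and at least $2^\alpha/N^{c_0}$ entries contain $x$. By Lemma~\ref{cover}, some entry $B\ni x$ satisfies
\begin{equation}\label{e2}
\CD^s(B)\le a-\beta+O(\log N).
\end{equation}
The sum of \eqref{e1} and \eqref{e2} is (a).

\medskip\noindent\emph{Inequality \textup{(a)} for $m>2^{3N}$.}
Now even an approximation of $m$ may be too long to include in a program. On the other hand, there is room to store the whole graph. We use weight doubling, as in online set cover~\cite{online}.

Order the edges of $\bigcup_\mu G^\mu$ by the first $\mu$ at which they appear, and then lexicographically. For each $\beta\in\{1,\dots,a\}$ consider the following \emph{process $\beta$}. It starts with an empty list $\Lambda$ of programs and treats each edge $(y,q)$ in turn.
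\begin{itemize}
\item If $q$ does not occur in $\Lambda$, append it.
\item If fewer than $2^{i+1}$ entries $q'$ of $\Lambda$ have $y\in U_{q'}$, \emph{mark} the edge.
\item If the edge was marked and the number of marked edges at $q$ is now a multiple of $2^\beta$, append copies of $q$ so as to double their number.
\end{itemize}
When an edge at $q$ is marked, $q$ has fewer than $2^{i+1}$ copies. So at most $(i+1)2^\beta$ edges at $q$ are ever marked.

To bound the length of $\Lambda$, charge each marked edge $(y,q)$ with $2^{-\beta}$ times the number of copies of $q$ at the moment of marking. These charges pay for all doublings. The edges at a fixed $y$ have distinct right ends, and copies are never removed. The test made at the last marking of an edge at $y$ therefore shows that the total charge at $y$ is below $2^{i+1-\beta}$. Consequently
\[
|\Lambda|\le2^{i+1}+2^{a+1}2^{i+1-\beta}\le2^{i+a+3-\beta}.
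\]
The list and the counters occupy $O(N2^N)=O(m)$ bits. Thus the process runs in space $O(s_0)$ up to and including the edge $(x,q^*)$.

If process $\beta$ marks $(x,q^*)$, then the number of this edge among the marked edges at $q^*$ describes $x$, and \eqref{e1} holds. If it does not, then at that moment $x$ lies in the sets of at least $2^{i+1}$ entries of $\Lambda$, and Lemma~\ref{cover} gives \eqref{e2}.

Take the largest $\beta$ for which $(x,q^*)$ is not marked, or $\beta=0$ if there is none. Then \eqref{e2} holds for some $B$. (For $\beta=0$, describe $x$ in $a$ bits and take the first $U_q$ containing it.) Also \eqref{e1} holds: for $\beta<a$ use process $\beta+1$, and for $\beta=a$ ignore the oracle. This proves (a).
\end{proof}

\subsection{Expanders. Proof of the main lemma}

\paragraph{Expanders.}
Consider the graph on $\mathbb Z_K^2$ given by the four permutations that send $(z_1,z_2)$ to
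\[
(z_1+2z_2,z_2),\quad(z_1+2z_2+1,z_2),\quad(z_1,z_2+2z_1),\quad(z_1,z_2+2z_1+1)
\]
and by their inverses. For every $K$, its adjacency matrix has norm at most $5\sqrt2$ on functions with zero mean. This is the Gabber--Galil bound for the Margulis graph \cite{gg}, in the form of \cite[Theorem~8.2]{hlw}.

We have $(5\sqrt2/8)^6<1/2$. So for every even $u$ and every $h\ge1$, products of $6h$ generators give permutations $\pi_w$ of $\{0,1\}^u$, indexed by $w\in\{0,1\}^{18h}$, such that
\begin{equation}\label{exp}
\|P_h-J\|\le2^{-h}.
\end{equation}
Here $(P_hf)(v)$ is the average of $f(\pi_w(v))$ over $w$, the operator $J$ replaces a function by its mean, and the norm is the $\ell_2$ operator norm. Both $\pi_w$ and $\pi_w^{-1}$ are computable in space $O(u+h)$.

\paragraph{Computing in place.}
We identify a subgraph $E\subseteq G$ with its set of edges. An \emph{$(\alpha,\beta)$-labelling} of $E$ gives each edge a left label of $\alpha$ bits and a right label of $\beta$ bits. Edges with the same left end must have different left labels, and likewise on the right. The lengths $\alpha$ and $\beta$ are always even.

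A \emph{port} is a triple (side, vertex, label of the length for that side). An edge \emph{occupies} two ports. The \emph{rotation} $\Rot_E$ exchanges the two ports of every edge and fixes the unoccupied ports. Rotation maps come from \cite{rvw}, and their recursive evaluation in one register comes from Reingold's algorithm~\cite{rei}.

Our procedures share a register of $O(N)$ bits, a scratch area of $O(N)$ bits, and a stack. A rotation replaces the port in the register by its image. A \emph{test} returns an answer and leaves the register as it found it. The contents of the scratch area are lost at each call, so whatever else a procedure needs after a call must be kept on the stack. A procedure built from $\Rot_E$ has \emph{overhead} $K$ if it keeps at most $K$ bits on the stack, not counting those used inside $\Rot_E$. We use three observations.
\begin{itemize}
\item Occupancy is tested with constant overhead: rotate, note whether the side changed, and rotate again. Similarly, a test made at one port of an edge can be made from its other port.
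\item A test for membership in $F\subseteq E$ gives $\Rot_F$ for the inherited labels, with constant extra overhead.
\item For a testable set $S$ of labels at the current vertex, the value of $P_h1_S$ at the current label is computed with extra overhead $O(h)$. For each $w$, apply $\pi_w$ to the label, run the test, and apply $\pi_w^{-1}$. Only $w$ and a counter are stored.
\end{itemize}

Fix the parameters
\[
g=4\lceil\log(4N+1)\rceil,\qquad r=6g,\qquad\theta=2^{-90r}.
\]
We take $N$ so large that $r\le2N$. Note that $2^r\ge16N$.

\paragraph{Shortening labels.}
The first step shortens most labels at vertices of small degree.

\begin{lemma}\label{short}
Let $E$ have an $(\alpha,\beta)$-labelling with $\alpha,\beta\le4N$. There is $F\subseteq E$ such that:
\begin{enumerate}
\item at every left vertex of degree at most $\theta2^\alpha$, at most a $2^{-2r}$ fraction of the edges are outside $F$;
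\item if $\alpha<90r$ then $F$ is empty, and otherwise $F$ has an $(\alpha-r,\beta)$-labelling;
\item membership in $F$ (at a port of $E$) and $\Rot_F$ (for the new labels) are computed from $\Rot_E$ with overhead $O(r)$.
\end{enumerate}
The same holds with the sides exchanged.
\end{lemma}

\begin{proof}
If $\alpha<90r$, then $\theta2^\alpha<1$ and there is nothing to prove. Otherwise put $D=2^{90r}$ and write a left label as $(v,w)$ with $|w|=90r$. We regard it as an edge from $v$ to $\pi_w(v)$ in the expander \eqref{exp} with $h=5r$.

The \emph{cell} $(0,z)$ consists of the $D$ labels with $v=z$, and the cell $(1,z)$ consists of the $D$ labels with $\pi_w(v)=z$. Each cell is ordered by $w$. Fix a left vertex and let $S$ be the set of its occupied labels. A cell is \emph{crowded} if it contains more than $2^{-r-1}D$ elements of $S$.

Put an edge into $F$ if at least one of the two cells of its label is not crowded. Let $(b,z)$ be such a cell, with $b=0$ if possible. The new label is $(b,z,\rho)$, where $\rho$ is the rank of the old label among the elements of $S$ in that cell. New labels at one vertex are distinct, and their length is $1+(\alpha-90r)+(89r-1)=\alpha-r$.

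Let $C_b$ be the set of $z$ such that $(b,z)$ is crowded. Then $|C_b|\le2^{r+1}|S|/D$. By \eqref{exp}, the number of labels with two crowded cells is
\begin{align*}
D\langle1_{C_0},P_{5r}1_{C_1}\rangle
&\le D\Big(\frac{|C_0||C_1|}{2^\alpha/D}+2^{-5r}\sqrt{|C_0||C_1|}\Big)\\
&\le|S|\Big(2^{2r+2}\frac{|S|}{2^\alpha}+2^{1-4r}\Big).
\end{align*}
For $|S|\le\theta2^\alpha$ this is at most $2^{-2r}|S|$, which proves property~1.

A cell $(b,z)$ can be scanned with overhead $O(r)$. Its labels are $(z,w')$ if $b=0$ and $(\pi_{w'}^{-1}(z),w')$ if $b=1$. Given $b$, each of them determines $z$. So we can pass from one label of the cell to any other within the register, keeping on the stack only $b$, the initial $w$ and counters. By scanning two cells we test membership in $F$ and convert an old label to the new one.

Conversely, given $(b,z,\rho)$, move $b$ and $\rho$ to the stack and scan $(b,z)$. Check that the cell is not crowded and has an occupied label of rank $\rho$. If $b=1$, check also that the other cell of this label is crowded. If the checks succeed, this is the old label. If not, the new port is unoccupied, and we restore $(b,z,\rho)$.

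At a left port, $\Rot_F$ recovers the old label, if there is one, and calls $\Rot_E$. At a right port it tests membership in $F$. If the test succeeds, it calls $\Rot_E$ and converts the resulting left label.
\end{proof}

\paragraph{One round.}
Let $E$ have an $(\alpha,\beta)$-labelling. A right vertex is \emph{$\tau$-dense} if its degree in $E$ is at least $\tau2^\beta$. A left vertex is \emph{$\tau$-rich} if it has at least $\tau2^\alpha$ neighbours in $E$ that are $\tau$-dense.

We want to keep only edges with a rich left end, but an exact test of richness is too expensive. We use a sequence of sampling tests of increasing cost and reliability. An edge is rejected for the first time by an expensive test only if it belongs to a very small set.

\begin{lemma}\label{round}
Let $E\subseteq G$ have an $(\alpha,\beta)$-labelling with $\alpha,\beta\le4N$. Then $E$ can be partitioned into possibly empty sets $E^0,E^L,E^R,Z_r,\dots,Z_{2N}$ such that:
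\begin{enumerate}
\item the left end of every edge of $E^0$ is $(\theta/4)$-rich in $E$;
\item $E^L$ has an $(\alpha-r,\beta)$-labelling and $E^R$ has an $(\alpha,\beta-r)$-labelling, with rotations computed from $\Rot_E$ with overhead $O(r)$ (each set is empty if its new label length would be negative);
\item $|Z_k|\le2^{-k}|E|$, and $\Rot_{Z_k}$ for the inherited labels is computed from $\Rot_E$ with overhead $O(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Density and richness always refer to $E$. Apply Lemma~\ref{short} to the right side of $E$ to get $E^R$, and let $E'=E\setminus E^R$. Apply it to the left side of $E'$ to get $E^L$, and let $E''=E'\setminus E^L$. Property~2 holds, and membership in $E''$ is tested with overhead $O(r)$.

\medskip\noindent\emph{Step 1. At most $3\cdot2^{-2r}|E|$ edges of $E''$ have a left end that is not $(\theta/2)$-rich.}

Let $F$ consist of the edges of $E'$ whose right end is not $(\theta/2)$-dense. By Lemma~\ref{short}, $|F|\le2^{-2r}|E|$. Consider a left vertex that is not $(\theta/2)$-rich. If its degree in $E'$ is at most $\theta2^\alpha$, then at most a $2^{-2r}$ fraction of its $E'$-edges lie in $E''$. Otherwise more than half of its $E'$-edges lie in $F$. Summing over these vertices gives the bound $2^{-2r}|E|+2|F|$.

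\medskip\noindent\emph{Step 2. The tests.}

Put $\eta=2^{-r}\theta=2^{-91r}$ and $\tau_k=\theta/2-2\eta(k-r)$. Since $2^r\ge16N$, we have $\tau_{2N+1}\ge\theta/4$. For $r\le k\le2N$ we construct a test $T_k$ with overhead $O(k)$ such that, for all edges $e=(y,q)\in E$ apart from at most $2^{-k-2}|E|$ \emph{exceptions},
\begin{equation}\label{sand}
y\text{ is $\tau_k$-rich}\ \Longrightarrow\ T_k\text{ accepts }e\ \Longrightarrow\ y\text{ is $\tau_{k+1}$-rich}.
\end{equation}

Let $h=150k$ and $\varepsilon=4\cdot2^{-2h}/\eta^2$. For $S\subseteq\{0,1\}^u$, inequality \eqref{exp} gives $\|P_h1_S-J1_S\|_2^2\le2^{-2h}|S|$. Hence the \emph{estimate} $P_h1_S$ differs from the density $|S|/2^u$ by more than $\eta/2$ at no more than $\varepsilon|S|$ labels. We call it \emph{inaccurate} at those labels.

For an edge $(y,q)$, estimate the density of the occupied labels at $q$, starting from the right label of the edge. Call the edge \emph{heavy} if the estimate is at least $\tau_k-\eta$. Let $W$ be the set of edges at which this estimate is inaccurate, so that $|W|\le\varepsilon|E|$. For edges outside $W$,
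\[
q\text{ is $\tau_k$-dense}\ \Longrightarrow\ (y,q)\text{ is heavy}\ \Longrightarrow\ q\text{ is $\tau_{k+1}$-dense}.
\]
The test $T_k$ estimates the density of the labels of heavy edges at $y$, starting from the left label of $e$. It accepts if the estimate is at least $\tau_k-\eta$. It consists of two nested estimates, so its overhead is $O(k)$.

Declare $e$ an exception if this second estimate is inaccurate, or if $y$ has more than $(\eta/2)2^\alpha$ edges in $W$. There are at most $\varepsilon|E|$ exceptions of the first kind. Left degrees are at most $2^\alpha$, so there are at most $2|W|/\eta$ of the second kind. The total is at most
\[
3\varepsilon|E|/\eta=12\cdot2^{273r-300k}|E|\le2^{-k-2}|E|.
\]

Let $e$ not be an exception. If $y$ is $\tau_k$-rich, it has at least $(\tau_k-\eta/2)2^\alpha$ heavy edges, so $T_k$ accepts. If $T_k$ accepts, then $y$ has at least $(\tau_k-3\eta/2)2^\alpha$ heavy edges. At least $(\tau_k-2\eta)2^\alpha=\tau_{k+1}2^\alpha$ of them are outside $W$, so $y$ is $\tau_{k+1}$-rich. This proves \eqref{sand}.

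\medskip\noindent\emph{Step 3. The partition.}

Put an edge of $E''$ into $Z_k$ if $T_k$ is the first of $T_r,\dots,T_{2N}$ to reject it. Put it into $E^0$ if all these tests accept. Membership in $Z_k$ is decided by running $T_r,\dots,T_k$ one after another, with overhead $O(k)$.

An edge of $Z_r$ is either counted in Step~1 or is an exception for $T_r$. So $|Z_r|\le(3\cdot2^{-2r}+2^{-r-2})|E|\le2^{-r}|E|$. For $k>r$, an edge of $Z_k$ is accepted by $T_{k-1}$ and rejected by $T_k$. By \eqref{sand} it is an exception for one of these two tests, so $|Z_k|\le(2^{-k-1}+2^{-k-2})|E|\le2^{-k}|E|$.

Finally, $|E|\le2^{2N}$, so $T_{2N}$ has no exceptions. The left ends of the edges of $E^0$ are therefore $\tau_{2N+1}$-rich, and hence $(\theta/4)$-rich.
\end{proof}

\paragraph{Iteration.}
Repeating Lemma~\ref{round} on every part would produce too many subgraphs. We therefore merge parts that have the same parameters.

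\begin{proof}[Proof of Lemma~\ref{reg}]
A \emph{type} is a triple $t=(\alpha,\beta,\gamma)$ of nonnegative integers with $\alpha,\beta$ even and $\|t\|:=\alpha+\beta+\gamma\le4N$. Each type has a name of $g$ bits, obtained by writing its three coordinates. For other triples, $G_t$ is empty. We define $G_t$ in order of decreasing $\|t\|$, so that it has an $(\alpha,\beta)$-labelling and at most $2^\gamma$ edges. The labelling gives property~1.

For the \emph{root} type $(N,N,2N)$ take $G$ itself. The edge $(y,q)$ gets left label $q$ and right label $y$, so the rotation needs one query to $G$.

Once $G_t$ is defined, partition it by Lemma~\ref{round}. The edges of $E^0$ \emph{stop} at $t$. To the parts $E^L$, $E^R$ and $Z_k$ assign the triples
\[
(\alpha-r,\beta,\gamma),\qquad(\alpha,\beta-r,\gamma),\qquad(\alpha,\beta,\gamma-k),
\]
respectively. A part whose triple has a negative coordinate is empty and is discarded. Send each other part to the type $t'$ obtained by adding $(g,g,g)$ to its triple, and prefix both labels of its edges with the name of $t$. Setting $k=r$ for $E^L$ and $E^R$, we have in all cases
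\begin{equation}\label{drop}
\|t\|-\|t'\|=k-3g\ge k/2.
\end{equation}
For a type $t'$ other than the root, let $G_{t'}$ be the union of the parts sent to it.

Each edge follows a single path of types from the root, and $\|t\|$ decreases strictly along it. So the parts sent to $t'=(\alpha',\beta',\gamma')$ are disjoint. Each type sends at most one part to $t'$. The prefixes therefore make the labels into an $(\alpha',\beta')$-labelling. There are at most $2^g$ parts, each with at most $2^{\gamma'-g}$ edges, so $|G_{t'}|\le2^{\gamma'}$. This completes the definition.

Every edge stops at some type $t$, and then its left end is $(\theta/4)$-rich in $G_t$. Since $r=O(\log N)$, we have $\theta/4\ge N^{-c_0}$ for a constant $c_0$. This gives property~2.

To compute $\Rot_{G_{t'}}$ for a type other than the root, read the first $g$ bits of the label. If they do not name a type $t$ one of whose parts has destination $t'$, the port is unoccupied. (This check involves only the two triples.) Otherwise move these bits to the stack, apply the rotation of that part, and prefix the same bits to the resulting label.

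By Lemma~\ref{round} and \eqref{drop}, this computes $\Rot_{G_{t'}}$ from $\Rot_{G_t}$ with overhead $O(k+g)=O(\|t\|-\|t'\|)$. The bound includes the names of both types and the return address. Along any chain of nested calls these bounds telescope to $O(N)$. The register and the scratch area are shared by all levels, and every level runs the same code with different parameters. So one algorithm computes all the rotations in space $O(N)$. To decide whether $(y,q)\in G_t$, store $y$ and $q$ and try all left labels at $y$. This gives property~3.
\end{proof}

\section{Proof of Theorem \ref{acc}}
\begin{proof}
Write $\ell'=n+\ell(n)$. The family $\cA$ is recognizable in space $O(\ell')$: try all indices and compare each set with the oracle. Every $A\in\cA_n$ is described by $n$ and its index. Hence $\CD^{m'}(A)=O(\ell')$ for some $m'\ge m$ with $m'=m+O(\ell')$.

Apply Theorem~\ref{main} with $m'$. Here $L=O(\ell')$, so the error is $O(\log n)$ and the space is $O(m+\ell')$. Replacing $m'$ by $m$ in $\CD^{m'}(x)$ and $\CD^{m'}(A)$ only weakens (a) and (b). Now (b) is the second inequality of the theorem. From (a) and $\log|B|\le\log|A|+1$ we get
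\begin{align*}
\delta^{s,m}(x,B)&=\CD^s(B)+\log|B|-\CD^m(x)\\
&\le\log|A|-\CD^s(x\cnd A)+O(\log n),
\end{align*}
which is the first. Both remain true when $s$ is increased, so Hypothesis~\ref{hyp} follows.
\end{proof}

\begin{remark}\label{sharp}
Let $\cA_n$ consist of the single set $A=\{0,1\}^n$. Then $B=A$, and
\[
\delta^{s,m}(x,B)-d^s(x\cnd A)=\CD^s(A)+\CD^s(x\cnd A)-\CD^m(x).
\]
By counting, for infinitely many $n$ we have $\CD^s(A)\ge\log n-O(1)$ for all $s$. Also, some $x$ has $\CD^s(x\cnd A)\ge n$ for all $s$. For large $m$ the difference above is then at least $\log n-O(1)$, so a logarithmic error is unavoidable.

Next take $s=2^n$, and let $x$ be the first $n$-bit string that no program shorter than $n$, with oracle $A$ and space $s$, singles out among the $n$-bit strings. Then $\CD^s(x\cnd A)\ge n$, while $\CD^m(x)=O(\log n)$ for some $m=O(s)$. So $s$ cannot be replaced by $o(m)+\poly(n)$ in Theorem~\ref{acc}.
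\end{remark}

\section*{Open question}
The space bound in Theorem~\ref{main} includes $\CD^m(A)$, because programs for models serve as vertices of the graph. Does inequality (a) hold with $s=O(m+n+\sigma(n))$ for every family recognizable in space $\sigma$?

\section*{Appendix}
\subsection*{Many Models Give a Simple One}
The proof combines three known devices: dyadic blocks of an enumeration~\cite{vv10}, pairwise independent sampling~\cite{cg}, and walks on expanders~\cite{aks}.

\begin{proof}[Proof of Lemma~\ref{cover}]
Put $Q=2^k/(M+1)$. If $Q<8$, then $k=O(\log(n+M))$ or $k<0$, and we can write a suitable $\nu$ in full, using $M$ bits. So assume $Q\ge8$.

The binary expansion of $T$ splits $\{0,\dots,T-1\}$ into at most $M+1$ blocks. Each block consists of all $M$-bit numbers with a given prefix. Some block $I$, of size $2^b$, contains at least $Q$ indices $\nu$ with $x\in B_\nu$. It is specified by $b$ and a prefix of $M-b$ bits. We will run $p$ only on indices in $I$, so $T$ need not be known.

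Let $\kappa=\lfloor\log Q\rfloor-2$, so that $1\le\kappa\le b$. Call an $n$-bit string \emph{frequent} if it lies in $B_\nu$ for at least $2^{\kappa+2}$ indices $\nu\in I$. Then $x$ is frequent.

Identify $I$ with $\{0,1\}^b$. A \emph{seed} $z\in\{0,1\}^{4b}$ specifies, with some bits unused, an affine map $f_z\colon\mathbb F_2^b\to\mathbb F_2^\kappa$ whose matrix is Toeplitz. For a random seed the values of $f_z$ are uniform and pairwise independent. Put $I_z=f_z^{-1}(0)$. Call $z$ \emph{good for} $y$ if $|I_z|\le2^{b-\kappa+2}$ and $y\in B_\nu$ for some $\nu\in I_z$.

Let $y$ be frequent. The first condition fails with probability at most $1/4$, by Markov's inequality. The number of $\nu\in I_z$ with $y\in B_\nu$ has mean at least $4$ and variance at most its mean. By Chebyshev's inequality, the second condition also fails with probability at most $1/4$. So at least half of the seeds are good for $y$.

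Choose $z_0$ uniformly, and put $z_l=\pi_{w_l}(z_{l-1})$ for $l=1,\dots,3n$, with independent uniform $w_l\in\{0,1\}^{36}$. This is a walk on the expander \eqref{exp} with $h=2$. Let $\Pi$ be the coordinate projection onto the seeds that are not good for $y$. Then
\[
\|\Pi P_2\Pi\|\le\|\Pi J\Pi\|+1/4\le3/4.
\]
Hence the walk contains no seed good for $y$ with probability at most $(3/4)^{3n}<2^{-n}$. By the union bound, some walk contains a good seed for every frequent string.

A walk is specified by $O(b+n)$ bits. Whether it has this property is checked by running through all $y$, $l$ and $\nu\in I$. So the first such walk can be found from $p,n,M,\kappa$ and $I$ in space $O(s_0+n+M+|p|)$.

Let $z_l$ be a seed on this walk that is good for $x$, and take $\nu\in I_{z_l}$ with $x\in B_\nu$. To distinguish $B_\nu$ in the stated space, it is enough to know $p,n,M,b,\kappa,l$, the prefix of $I$, and the rank of $\nu$ in $I_{z_l}$. This takes
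\[
(M-b)+(b-\kappa+2)+O(|p|+\log(n+M))=M-k+O(|p|+\log(n+M))
\]
bits.
\end{proof}

\end{document}
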